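\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[cmex10]{amsmath}

\newcommand{\etal}{\textit{et al.}}
\newcommand{\E}[1]{\mathbb E\{#1\}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\textup{err}}
\newcommand{\Ber}{\textup{Ber}}
\newcommand{\Lap}{\textup{Lap}}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{remark}{\bf{Remark}}

\begin{document}
\title{Minimax rates for transfer learning with reused data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iterative transfer learning algorithm returns many times to one sample from a source distribution $\mu$ and one sample from a target distribution $\mu'$. We ask how accurately the $k$ adaptively chosen target expectations needed by such an algorithm can be estimated. We determine the minimax error, up to logarithmic factors, under every constraint on $(\mu,\mu')$ that is preserved by data processing, including every $\phi$-divergence ball. It is the error for a single expectation plus one further term: the largest target probability of a (randomized) event that receives at most $\sqrt k$ training samples on average, counting both domains. One efficient procedure attains this rate without knowing anything about the shift, and it reports valid confidence intervals. With $n$ samples, of which $n'$ come from the target, and $D(\mu||\mu')\le D\le 1$, the rate (capped at one) is
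$1/\sqrt n+\sqrt k/n+\min\{\sqrt D,1/\sqrt{n'}\}+\min\{D,\sqrt k/n'\}$.
Thus a target sample that is too small to be of any use alone can reduce the price of the shift from $\sqrt D$ to $D$. We apply the result to gradient descent and give examples in which a source with wrong labels, or with no labels, bears the cost of data reuse.
\end{abstract}

\section{Introduction}
In transfer learning one has many samples from a source distribution and few from the target distribution on which the learnt hypothesis will be used. Both samples are normally used many times. Each gradient step, model comparison or stopping decision needs a target expectation, and which expectation is needed depends on the earlier estimates. The estimates can therefore be wrong for two reasons: the source differs from the target, and the algorithm has adapted to the samples.

Russo and Zou \cite{russo} controlled the second effect by mutual information, and their approach was developed in \cite{xu,bu}. Wu \etal\ \cite{wu,wulong} extended it to transfer learning. Following Ben-David \etal\ \cite{bendavid}, they combine the target and source averages with weights $\alpha$ and $1-\alpha$. Their bound for noisy gradient descent contains an information term that grows with the number of iterations, and a term of order $(1-\alpha)\sqrt{D(\mu||\mu')}$ that does not decrease with the sample size. This leaves three questions. Is the price $\sqrt{D(\mu||\mu')}$ necessary? Is a weighted average the right way to combine the samples? Which property of $(\mu,\mu')$ determines what the source sample is worth?

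For a single distribution, data reuse is studied under the name of adaptive data analysis \cite{dwork15}. To estimate $k$ adaptively chosen bounded expectations within $\epsilon$, it suffices to have $\tilde O(\sqrt k/\epsilon^2)$ samples \cite{bassily}, and $\Omega(\sqrt k/\epsilon+1/\epsilon^2)$ samples are necessary \cite{hu,su}. The gap between these bounds is the subject of recent work \cite{lt,gribelyuk}. The works closest to ours use auxiliary information. The reusable holdout \cite{holdout} checks proposed answers and pays mainly for the wrong ones. Private multiplicative weights \cite{hr} learns to propose correct answers by reweighting a known distribution, and Liu \etal\ \cite{liu} run it on a public data set. Huh \cite{huh} treats distributions that are dense with respect to a known reference. In our problem the source is available only through a sample, which can itself be overfitted, and it may miss an unknown part of the target.

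We answer the three questions in the minimax sense, up to logarithmic factors. Our contributions are the following.
\begin{itemize}
\item[1.] We introduce the \emph{uncovered mass} $U(r)$, the largest target probability of an event that receives at most $r$ training samples on average. We give a procedure for which $k$ rounds of adaptivity cost only $U(\sqrt k)$, for every pair $(\mu,\mu')$. It has no weight to tune and requires neither absolute continuity nor any relation between the labels in the two domains.
\item[2.] We prove a matching lower bound for every pair, over the pairs obtained from it by data processing. This determines the minimax error for all $\phi$-divergence balls at once. For Kullback-Leibler (KL) balls, the optimal error can be quadratically smaller than that of either sample alone or of any fixed weighted average.
\item[3.] We obtain generalization and stationarity guarantees for gradient descent on the target risk. The dimension and the number of iterations enter them only through $U$ and logarithms.
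\end{itemize}
When $\mu=\mu'$ our rate becomes $1/\sqrt n+\sqrt k/n$. We claim no priority for this special case or for Lemma \ref{lem:auditor}, which concerns a single distribution and is proved to keep the paper self-contained.

\section{Problem formulation and main results}
Let $\mu$ and $\mu'$ be distributions on an instance space $\mathcal Z$, and write $\mu(f)$ for $\int f\,d\mu$. The target sample $S'$ consists of $n'=\beta n$ IID draws from $\mu'$. The source sample $S$ is independent of $S'$ and consists of $n-n'$ IID draws from $\mu$. We allow all $\beta\in[0,1]$ and set $1/0=\infty$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{Adaptive learners and uncovered mass}
A \emph{learner} interacts for $k$ rounds with a \emph{mechanism} that holds $S$ and $S'$. In round $t$ the learner submits a query $q_t:\mathcal Z\to[0,1]$ and receives an answer $a_t\in[0,1]$. Typical queries are a loss $\ell(w,\cdot)$ or a rescaled coordinate of its gradient. The learner may be randomized, may depend on $\mu$ and $\mu'$, and may use the earlier outputs of the mechanism in any way. It has no other access to the samples. The mechanism knows neither distribution. The \emph{generalization error} of the interaction is
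\begin{align*}
\err:=\max_{t\le k}|a_t-\mu'(q_t)|.
\end{align*}

Suppose that all queries belong to a family $\mathcal Q$. Let $\mathcal F$ be the set of positive parts $h_+$ of finite convex combinations $h$ of the functions $\pm1$ and $\pm q$, $q\in\mathcal Q$. For \emph{unrestricted queries}, both $\mathcal Q$ and $\mathcal F$ consist of all measurable functions from $\mathcal Z$ to $[0,1]$, which we think of as randomized events. The measure
\begin{align*}
\nu:=n'\mu'+(n-n')\mu
\end{align*}
gives the expected number of training samples in an event. For $r>0$ we define the uncovered mass as
\begin{align}
U(r):=\sup\{\mu'(f):\ f\in\mathcal F,\ \nu(f)\le r\}.
\label{eq:U}
\end{align}
The class $\mathcal F$ contains the constant $1$ and is closed under multiplication by numbers in $[0,1]$. Hence, for $\lambda\ge1$ and $f\in\mathcal F$,
\begin{align}
\min\Big\{1,\frac rn\Big\}\le U(r)\le\frac r{n'},\qquad
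U(\lambda r)\le\lambda U(r),\qquad
\mu'(f)\le U(r)\Big(1+\frac{\nu(f)}r\Big).
\label{eq:Uprop}
\end{align}
We also use the discrepancy $d_{\mathcal Q}(\mu,\mu'):=\sup_{q\in\mathcal Q}|\mu(q)-\mu'(q)|$, which is the total variation distance for unrestricted queries. Our results are stated in terms of
\begin{align}
\rho(\mu,\mu'):=\frac1{\sqrt n}+\min\Big\{d_{\mathcal Q}(\mu,\mu'),\frac1{\sqrt{n'}}\Big\}+U(\sqrt k).
\label{eq:rho}
\end{align}

\subsection{Upper bound on the generalization error}
The following theorem makes no assumption on the two distributions.

\begin{theorem}[Generalization error under arbitrary shift]
Let $\delta\in(0,1/2]$ and $\Lambda:=\log(3nk/\delta)$. There is a mechanism, depending only on $n,n',k$ and $\delta$, that returns an interval $I_t$ and an answer $a_t\in I_t$ in each round and has the following property. For all $\mu,\mu',\mathcal Q$ and every learner with queries in $\mathcal Q$, with probability at least $1-\delta$,
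\begin{align}
\mu'(q_t)\in I_t\quad\text{and}\quad |I_t|\le C\Lambda^3\Big(\frac1{\sqrt{n'}}+U(\sqrt k)\Big)\quad\text{for all }t\le k,
\label{eq:interval}
\end{align}
and
\begin{align}
\err\le C\Lambda^3\rho(\mu,\mu').
\label{eq:upper}
\end{align}
The mechanism evaluates queries only at the training samples and uses a number of arithmetic operations polynomial in $n,k$ and $\Lambda$.
\label{thm:upper}
\end{theorem}

Proofs are given in the appendices. Ignoring logarithms, (\ref{eq:interval}) says that accuracy $\epsilon$ is achieved under two conditions. There must be $1/\epsilon^2$ target samples, as for a single query. In addition, every event of target probability $\epsilon$ must receive $\sqrt k$ samples, which may come from either domain. The source need not be close to the target. Since $U(\sqrt k)\le\sqrt k/n'$, even the worst source leaves the guarantee of the target sample intact.

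The mechanism has two parts. A \emph{predictor} assigns a separate, capped weight to each point of a pool drawn from both samples, and proposes a noisy weighted sum of the query values. An \emph{auditor}, which holds other target samples, says whether the proposal is too high, too low or acceptable. The predictor changes its weights only after a rejection. We show that there are only $O(\Lambda/\epsilon^2)$ rejections, so the auditor needs few samples. The weights correct the domain shift and the overfitting of the pool together. For this reason the pool has to be protected only up to a constant factor in likelihood ratio, rather than a factor $1+\epsilon$.

\begin{remark}
The quantity $U$ depends only on the joint laws of the query values under the two distributions. It can be small even when $\mu$ and $\mu'$ are mutually singular.
\end{remark}

\subsection{Lower bound and minimax rates}
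In this subsection the queries are unrestricted. For a class $\mathcal C$ of pairs $(\mu,\mu')$, possibly on different instance spaces, the minimax error is
\begin{align*}
\mathcal R(\mathcal C):=\inf_{\text{mechanism}}\ \sup_{(\mu,\mu')\in\mathcal C}\ \sup_{\text{learner}}\ \E{\err}.
\end{align*}
Let $\mathcal G(\mu,\mu')$ be the class of pairs obtained by passing $\mu$ and $\mu'$ through a common channel with a finite output alphabet. No pair in this class has a larger $\phi$-divergence than $(\mu,\mu')$, for any $\phi$.

\begin{theorem}[Lower bound for every pair]
For all $\mu,\mu',n,n'$ and $k$,
\begin{align*}
\mathcal R(\mathcal G(\mu,\mu'))\ge c\,\rho(\mu,\mu').
\end{align*}
\label{thm:lower}
\end{theorem}

We call $\mathcal C$ \emph{closed under data processing} if it contains $\mathcal G(\mu,\mu')$ whenever it contains $(\mu,\mu')$. Examples are balls for any $\phi$-divergence or R\'enyi divergence, classes with a bounded density ratio, and their intersections. Theorem \ref{thm:upper} with $\delta=1/(2n)$ and Theorem \ref{thm:lower} together give the main result.

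\begin{theorem}[Minimax generalization error]
If $\mathcal C$ is nonempty and closed under data processing, then
\begin{align*}
c\sup_{(\mu,\mu')\in\mathcal C}\rho(\mu,\mu')\ \le\ \mathcal R(\mathcal C)\ \le\ C\log^3(2nk)\sup_{(\mu,\mu')\in\mathcal C}\rho(\mu,\mu').
\end{align*}
The same mechanism attains the upper bound for all such classes.
\label{thm:minimax}
\end{theorem}

We evaluate the supremum for two divergences. The symbol $\simeq$ means equality up to the factors in Theorem \ref{thm:minimax}, with the right-hand side capped at one.

\begin{corollary}[Minimax error for divergence balls]
For the class of pairs with $D(\mu||\mu')\le D$, where $0\le D\le1$,
\begin{align}
\mathcal R\simeq\frac1{\sqrt n}+\frac{\sqrt k}n+\min\Big\{\sqrt D,\frac1{\sqrt{n'}}\Big\}+\min\Big\{D,\frac{\sqrt k}{n'}\Big\}.
\label{eq:KL}
\end{align}
For the class of pairs with $\chi^2(\mu'||\mu)\le\chi$, where $\chi\ge1$,
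\begin{align}
\mathcal R\simeq\frac1{\sqrt{n'}}+\min\bigg\{\frac{\sqrt k}{n'},\sqrt{\frac{\chi\sqrt k}{n-n'}}\bigg\}.
\label{eq:chi}
\end{align}
\label{coro:balls}
\end{corollary}

By (\ref{eq:KL}), the term $\sqrt D$ is necessary when $n'\le1/D$. Once $n'\ge1/D^2$, the shift costs at most $D$. For instance, take $n'=D^{-2}$, $n=D^{-3}$ and $k=D^{-4}$. The minimax error is then of order $\sqrt D$ with the source sample alone, of order one with the target sample alone, and of order $D$ with both.

\begin{remark}
No fixed weight $\alpha$ achieves this gain. Suppose that the answers are $\alpha$ times the target average, plus $(1-\alpha)\mu(q_t)$, plus independent centred noise, so that the source average is even exact. If $\alpha\le1/2$, the pair $\Ber(1/2)$, $\Ber(1/2+\sqrt D/4)$ gives a bias of at least $\sqrt D/8$. If $\alpha>1/2$, take $\mu=\mu'$. The learner can subtract the source term and divide by $\alpha$. This produces the answers of a mechanism that uses only $S'$, with at most twice the error, and Theorem \ref{thm:lower} applies to it. In both cases the worst-case error is at least $c\min\{\sqrt D,\sqrt k/n'\}$.
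\end{remark}

\subsection{Generalization error of gradient descent}
Let the hypothesis space be $\mathbb R^d$ and let $L_{\mu'}(w):=\mu'(\ell(w,\cdot))$. We obtain gradients from queries by the method of Feldman \etal\ \cite{fgv}, which uses Kashin's representation \cite{lv}. There are vectors $v_1,\ldots,v_{2d}$ with $\|\sum_i y_iv_i\|_2\le\|y\|_2$ for all $y$, such that every $x\in\mathbb R^d$ can be written as $\sum_i y_i(x)v_i$ with $|y_i(x)|\le C\|x\|_2/\sqrt d$. In iteration $t$ we submit the $2d$ functions $y_i(\nabla\ell(W(t-1),\cdot))$, rescaled to $[0,1]$, to the mechanism of Theorem \ref{thm:upper}. We combine the answers into a vector $G(t)$ and set
\begin{align}
W(t)=W(t-1)-G(t)/H.
\label{eq:gd}
\end{align}
After $T$ iterations we submit $\ell(W(T),\cdot)$ and call the answer $\hat L$.

\begin{corollary}[Gradient descent on the target risk]
Assume that $\ell$ takes values in $[0,1]$ and is differentiable in $w$ with $\|\nabla\ell\|_2\le K$, and that $\nabla L_{\mu'}$ is $H$-Lipschitz. Let $k=2dT+1$ and $\epsilon_*=C\Lambda^3\rho(\mu,\mu')$. With probability at least $1-\delta$, the iterates (\ref{eq:gd}) satisfy
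\begin{align*}
|L_{\mu'}(W(T))-\hat L|\le\epsilon_*,\qquad
\frac1T\sum_{t=0}^{T-1}\|\nabla L_{\mu'}(W(t))\|_2^2\le\frac{2H}T+K^2\epsilon_*^2.
\end{align*}
\label{coro:gd}
\end{corollary}

Convexity is not needed. If $D(\mu||\mu')\le D\le 1$, then $\rho$ is at most a constant times the right-hand side of (\ref{eq:KL}) with $k=2dT+1$. We point out two limitations. The bounds in Theorem \ref{thm:minimax} differ by a factor $\log^3(2nk)$. Also, Theorem \ref{thm:lower} concerns the worst learner with unrestricted queries, so it does not show that Corollary \ref{coro:gd} is optimal for gradient descent itself.

\section{Examples}
We illustrate Theorem \ref{thm:upper} with two shifts of the kind considered in \cite{wu}. In both, the KL divergence stays fixed while the uncovered mass vanishes as the source sample grows.

\subsection{Gaussian mean shift}
Let $\mu=\mathcal N(m,\sigma^2)$, $\mu'=\mathcal N(m',\sigma^2)$ and $D=D(\mu||\mu')=(m-m')^2/(2\sigma^2)$. Put $x=\sqrt k/(n-n')$ and assume $x<1$. Every $f$ allowed in the definition of $U(\sqrt k)$ has $\mu(f)\le x$. With $Q$ the standard Gaussian tail function, the Neyman-Pearson lemma gives
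\begin{align*}
U(\sqrt k)\le Q\big(Q^{-1}(x)-\sqrt{2D}\big).
\end{align*}
For fixed $D$ the right-hand side is $x^{1-o(1)}$ as $x\to0$. Source samples thus reduce the cost of adaptivity almost as fast as target samples would.

\subsection{Classification with wrong or missing labels}
Let $Z=(X,Y)$ with $Y\in\{0,1\}$. Suppose that the target density of $X$ is at most $B$ times its source density, and that under the source each label has conditional probability at least $p$. Then $\mu'\le(B/p)\mu$, whatever the target labels are. With probability at least $1-\delta$,
\begin{align*}
\err\le C\Lambda^3\Big(\frac1{\sqrt{n'}}+\frac{B\sqrt k}{p(n-n')}\Big).
\end{align*}
This covers the logistic models with truncated Gaussian features in \cite{wu}, whose source and target parameters point in nearly opposite directions. It also covers unlabelled target features: attaching fair coin flips as labels gives a source with $B=1$ and $p=1/2$. Hence $\tilde O(1/\epsilon^2)$ labelled and $\tilde O(\sqrt k/\epsilon)$ unlabelled examples suffice for $k$ adaptive queries at accuracy $\epsilon$.

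\appendices

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Stability tools}
A random transcript $\Pi$ is \emph{$(\kappa,\zeta)$-private} in a data set if, for any two data sets that differ in one point, the corresponding laws $P,P'$ of $\Pi$ satisfy $P(E)\le e^\kappa P'(E)+\zeta$ for all events $E$. Write $\Lap(\sigma)$ for the Laplace law with scale $\sigma$. We use three standard facts from \cite[Theorems 3.6, 3.23 and 3.20]{dr}. A statistic has sensitivity $\Delta$ if replacing one point changes it by at most $\Delta$.
\begin{itemize}
\item[(P1)] A statistic of sensitivity $\Delta$ plus $\Lap(\sigma)$ noise is $(\Delta/\sigma,0)$-private.
\item[(P2)] Draw $\tau\sim\Lap(\sigma)$. For adaptively chosen statistics of sensitivity $\Delta$, report whether the statistic plus fresh $\Lap(2\sigma)$ noise is at least $\tau$, and stop at the first positive report. Such a \emph{run} is $(2\Delta/\sigma,0)$-private.
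\item[(P3)] Let $\zeta\le1/e$ and $x=\kappa\sqrt{r\log(1/\zeta)}\le1$. An adaptive composition of at most $r$ procedures, each $(\kappa,0)$-private, is $(4x,\zeta)$-private.
\end{itemize}
Privacy is preserved by post-processing and by averaging over independent randomness.

\begin{lemma}
Let $\Pi$ be $(\kappa,\zeta)$-private in independent points $Y_1,\ldots,Y_N$. Let $\tilde Y_i$ be a copy of $Y_i$ that is independent of everything else. For every function $F$ with values in $[0,M]$,
\begin{align*}
e^{-\kappa}\E{F(\Pi,\tilde Y_i)}-\zeta M\ \le\ \E{F(\Pi,Y_i)}\ \le\ e^{\kappa}\E{F(\Pi,\tilde Y_i)}+\zeta M.
\end{align*}
\label{lem:swap}
\end{lemma}
\begin{proof}
Let $\tilde\Pi$ be the transcript when $\tilde Y_i$ replaces $Y_i$. Condition on all the points, apply privacy in both directions to the events $\{\pi:F(\pi,Y_i)>u\}$, and integrate over $u\in[0,M]$. It remains to note that $(\tilde\Pi,Y_i)$ has the same law as $(\Pi,\tilde Y_i)$.
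\end{proof}

Set $\zeta=e^{-A\Lambda}$, where $A$ is a large absolute constant fixed at the end. We call a quantity \emph{moderate} if its absolute value is at most $e^{C\Lambda}$ with $C$ independent of $A$, and \emph{negligible} if it is a moderate quantity times $\zeta$. The other constants below may depend on $A$.

We first build a procedure for one accuracy $\epsilon\in[n^{-1/2},1]$. Let $R$ be the power of two with
\begin{align}
256\Lambda/\epsilon^2\le R<512\Lambda/\epsilon^2.
\label{eq:R}
\end{align}
The numbers $n,k,R$ and $1/\epsilon$ are moderate.

\subsection{The auditor}
The auditor receives at most $k+R$ adaptively chosen \emph{checks} $(q,a)$, where $q$ is a query and $a\in\mathbb R$. They come from a party whose data and randomness are independent of the auditor's. It returns a verdict $s\in\{-1,0,1\}$ for each check and stops after $R$ nonzero verdicts. A verdict is \emph{correct} if
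\begin{align*}
s=0\ \text{ and }\ |a-\mu'(q)|\le3\epsilon,\qquad\text{or}\qquad s\ne0\ \text{ and }\ s(a-\mu'(q))\ge\epsilon.
\end{align*}

\begin{lemma}
For a suitable constant $C_1$, there is an auditor with the following property. Given at least $C_1\Lambda^5/\epsilon^2$ IID samples from $\mu'$, except with negligible probability it returns a correct verdict for every check until it has given $R$ nonzero verdicts.
\label{lem:auditor}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $L=1+\log_2R\le C\Lambda$ and $\gamma=\epsilon/(4L)$. Form disjoint blocks $B_1,\ldots,B_L$ of a common size $m\ge C_2\Lambda^2/\gamma^2$. The constant $C_2$ can be made as large as we wish by increasing $C_1$. Let $P_j$ be the empirical distribution of $B_j$. Define
\begin{align*}
h(u):=\max_{|v|\le1}\{uv-v^2/2\},\qquad\psi(u):=u+h(u).
\end{align*}
Then $\psi(0)=0$, $\psi'(0)=1$, and $\psi'$ is $1$-Lipschitz with values in $[0,2]$. Block $j$ keeps a function $g_j$ on $\mathcal Z$, initially zero. For the current check $(q,a)$ put
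\begin{align*}
m_0:=a,\qquad m_j:=P_j\big(\psi'(g_j)\,q\big)\quad(1\le j\le L).
\end{align*}
Block $j$ also keeps a variable $\tau_j\sim\Lap(\sigma)$, and we set $\tau_0=0$. Let $\theta_0=2\epsilon$ and $\theta_j=2\gamma$ for $j\ge1$. For $0\le j<L$ and $s=\pm1$, test $(j,s)$ draws a fresh $\xi\sim\Lap(2\sigma)$ and \emph{fires} if
\begin{align*}
s(m_j-m_{j+1})+\xi\ge\theta_j+\tau_j+\tau_{j+1}.
\end{align*}
After a firing, each block involved in the test redraws its variable $\tau$.

To process a check, run the tests with $1\le j<L$ in a fixed order. If test $(j,s)$ fires, update
\begin{align}
g_j\leftarrow g_j-\gamma sq,\qquad g_{j+1}\leftarrow g_{j+1}+\tfrac\gamma2sq.
\label{eq:update}
\end{align}
If the tests with index $j$ have now fired $R2^{-j}$ times since the start, \emph{abort}. Otherwise recompute the values $m_j$ and begin the pass again. After a pass with no firing, run the tests $(0,1)$ and $(0,-1)$. Return the sign of the first that fires, or $0$ if neither does.

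There are at most $k+2R$ passes, so the number of noise variables is moderate. We can therefore choose $\sigma=\gamma/(C\Lambda)$ so that, with probability at least $1-\zeta$, all of them are at most $\gamma/3$ in absolute value. Call this event $\mathcal N$.

\emph{Privacy.} Let $\Pi$ list the checks and the outcomes of all tests. It determines the functions $g_j$. Fix $j$, and condition on the other blocks, their variables $\tau$, the noise of the tests not involving $B_j$, and the data and randomness of the submitting party. The tests involving $B_j$ then form consecutive runs of type (P2), with sensitivity $2/m$. They fire at most $R2^{-(j-1)}+R2^{-j}$ times. Since $R2^{-j}\ge1/2$, there are at most $5R2^{-j}$ runs. By (P3), $\Pi$ is $(\kappa_j,\zeta)$-private in $B_j$, where
\begin{align*}
\kappa_j^2=80R2^{-j}\Big(\frac4{m\sigma}\Big)^2\log\frac1\zeta\le\frac{C\,2^{-j}R\gamma^2}{C_2^2\Lambda}.
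\end{align*}
We have $R\gamma^2\le32\Lambda$ and $L\le C\Lambda$. So for large $C_2$ the hypothesis of (P3) holds, and
\begin{align}
\kappa_j\le\frac14,\qquad\sum_{j=1}^L2^j\kappa_j^2\le\frac{R\gamma^2}{64}.
\label{eq:kappa}
\end{align}

\emph{An abort is unlikely.} Consider the potential
\begin{align*}
\Psi:=\sum_{j=1}^L2^j\Psi_j,\qquad\Psi_j:=P_j(\psi(g_j))-\mu'(g_j).
\end{align*}
It starts at zero and is always moderate, because $|g_j|\le R$. Adding $vq$ to $g_j$ increases $\Psi_j$ by at most $v(m_j-\mu'(q))+v^2/2$. In the update (\ref{eq:update}) the two terms containing $\mu'(q)$ cancel. On $\mathcal N$ a firing implies $s(m_j-m_{j+1})\ge\gamma$, so the update changes $\Psi$ by at most
\begin{align*}
2^j\Big(-\gamma s(m_j-m_{j+1})+\tfrac34\gamma^2\Big)\le-2^j\gamma^2/4.
\end{align*}
Let $E$ be the event of an abort, and let $\Psi$ and $g_j$ now denote final values. On $E\cap\mathcal N$ we have $\Psi\le-R\gamma^2/4$. Therefore, up to a negligible term,
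\begin{align}
\E{\one_E\Psi}\le-\tfrac14R\gamma^2\,\Prob(E).
\label{eq:psi_up}
\end{align}

The event $E$ is determined by $\Pi$. Apply Lemma \ref{lem:swap} to the positive and negative parts of $\one_E\psi(g_j(z))$ and average over $B_j$. Up to a negligible term, this gives
\begin{align*}
\E{\one_E\Psi_j}\ge\mathbb E\big\{\one_E\,\mu'\big(e^{-\kappa_j}\psi(g_j)_+-e^{\kappa_j}\psi(g_j)_--g_j\big)\big\}.
\end{align*}
For $0\le\kappa\le1/4$ and real $u$, the bound $|\psi(u)|\le2|u|$ and the definition of $h$ yield
\begin{align*}
e^{-\kappa}\psi(u)_+-e^{\kappa}\psi(u)_--u\ \ge\ h(u)-4\kappa|u|\ \ge\ -8\kappa^2.
\end{align*}
Summing over $j$ and using (\ref{eq:kappa}), we get $\E{\one_E\Psi}\ge-\frac18R\gamma^2\Prob(E)$ up to a negligible term. Comparison with (\ref{eq:psi_up}) shows that $\Prob(E)$ is negligible.

\emph{Correctness.} One firing with index $L-1$ causes an abort. Outside $E$ we thus have $g_L=0$, and the interaction coincides with a modified one in which the tests with index $L-1$ never fire. The queries of the modified interaction are independent of $B_L$. By Hoeffding's inequality and a union bound, they all satisfy $|P_L(q)-\mu'(q)|\le\gamma$, except with negligible probability.

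On $\mathcal N$, a pass with no firing implies $|m_j-m_{j+1}|\le3\gamma$ for $1\le j<L$. Hence $|m_1-\mu'(q)|\le3L\gamma$ whenever a verdict is issued. A verdict $s\ne0$ gives $s(a-\mu'(q))\ge2\epsilon-\gamma-3L\gamma\ge\epsilon$. The verdict $0$ gives $|a-\mu'(q)|\le2\epsilon+\gamma+3L\gamma\le3\epsilon$.
\end{proof}

\subsection{The predictor}
The predictor holds a pool of independent points $Y_1,\ldots,Y_N$ with $N\le n$, independent of the auditor's sample. Their laws may differ, and $\nu_0$ denotes the sum of these laws. We use the capped exponential weights of MadaBoost \cite{mada}. Let
\begin{align*}
\varphi(u):=\begin{cases}e^u,&u\le0,\\1+u,&u>0.\end{cases}
\end{align*}
Then $\varphi(u)\ge u_+$ and $0<\varphi'\le1$. Since $\log\varphi'$ is $1$-Lipschitz, for $|v|\le1$ we have
\begin{align}
\varphi(u+v)-\varphi(u)\le\varphi'(u)(e^v-1)\le\varphi'(u)(v+v^2).
\label{eq:phi}
\end{align}
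Choose $\sigma'=\epsilon/(C\Lambda)\le\epsilon$ so that $k+R$ draws from $\Lap(\sigma')$ are all at most $\epsilon/2$ in absolute value with probability at least $1-\zeta$. Put
\begin{align*}
b:=\frac{\sigma'}{4\sqrt{(k+R)\log(1/\zeta)}}\le\frac\epsilon8,\qquad\eta:=\frac\epsilon8.
\end{align*}

The predictor keeps a function $g$, initially the constant $-\log n$. Given a query $q$, it computes
\begin{align*}
M:=b\sum_{i=1}^N\varphi'(g(Y_i))\,q(Y_i)
\end{align*}
and submits the check $(q,a)$, where $a$ is $M$ plus fresh $\Lap(\sigma')$ noise. If the verdict is $0$, it returns the interval $[a-3\epsilon,a+3\epsilon]$. If the verdict is $s\ne0$, it sets $g\leftarrow g-\eta sq$ and treats the same query again.

A predictor together with its auditor is called a \emph{stage}. The stage \emph{expires} after the update for the $R$th nonzero verdict, or when the auditor aborts. It makes at most $k+R$ checks. By Lemma \ref{lem:auditor}, except with negligible probability all its intervals contain the true values, whatever the laws of the pool are.

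\begin{lemma}
Suppose that
\begin{align}
\mu'(f)\le\frac be\,\nu_0(f)+\frac\epsilon{16}\qquad\text{for all }f\in\mathcal F.
\label{eq:cover}
\end{align}
Then the stage expires with negligible probability.
\label{lem:predictor}
\end{lemma}

\begin{proof}
An abort has negligible probability, so it suffices to consider the event $E$ that $R$ nonzero verdicts occur. Define
\begin{align*}
\Phi:=b\sum_{i=1}^N\varphi(g(Y_i))-\mu'(g).
\end{align*}
This potential is always moderate. By (\ref{eq:R}), its initial value is at most $1+\log n\le\Lambda\le R\epsilon^2/256$.

Suppose that all verdicts are correct and that all the predictor's noise variables are at most $\epsilon/2$ in absolute value. At a nonzero verdict $s$, the number $x:=s(M-\mu'(q))$ is at least $\epsilon/2$, and $M\le1+x$. By (\ref{eq:phi}) and $q^2\le q$, the update changes $\Phi$ by at most
\begin{align*}
-\eta x+\eta^2M\le-\eta(1-\eta)x+\eta^2\le-\epsilon^2/32.
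\end{align*}
Let $\Phi$ and $g$ now denote final values. Up to a negligible term, we have shown that
\begin{align}
\E{\one_E\Phi}\le-\tfrac7{256}R\epsilon^2\,\Prob(E).
\label{eq:Phi_up}
\end{align}

Each statistic $M$ has sensitivity $b$ in the pool. By (P1), (P3) and the choice of $b$, the transcript of checks and verdicts is $(1,\zeta)$-private in the pool. It determines $E$ and $g$. We have $\Phi\ge b\sum_ig_+(Y_i)-\mu'(g_+)$. So Lemma \ref{lem:swap} gives, up to a negligible term,
\begin{align*}
\E{\one_E\Phi}\ge\mathbb E\Big\{\one_E\Big(\frac be\,\nu_0(g_+)-\mu'(g_+)\Big)\Big\}.
\end{align*}
The function $g$ is a linear combination of queries and the constant $1$. The absolute values of its coefficients sum to at most $\log n+\eta R\le R\epsilon/4$. Hence $4g_+/(R\epsilon)\in\mathcal F$. By (\ref{eq:cover}), the last expectation is at least $-\frac4{256}R\epsilon^2\Prob(E)$. Comparison with (\ref{eq:Phi_up}) shows that $\Prob(E)$ is negligible.
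\end{proof}

\subsection{Adapting to the unknown shift}
Let $J=1+\lceil\log_2n\rceil\le C\Lambda$ and $\epsilon_i=2^{i-1}C_3\Lambda^3/\sqrt{n'}$ for $i\ge1$, with $C_3\ge1$. We prepare one stage for each $\epsilon_i\le1$, so there are at most $J$ stages. Each auditor receives $\lfloor n'/(4J)\rfloor$ target samples, which meets the requirement of Lemma \ref{lem:auditor} when $C_3$ is large. Each pool receives $\lfloor n'/(4J)\rfloor$ target samples and $\lfloor(n-n')/(4J)\rfloor$ source samples. All these sets are disjoint.

We use the stages in increasing order of $\epsilon_i$. When a stage expires, its pending query goes to the next one. If no stage is left, we return $[0,1]$. From the viewpoint of one stage, the rest of the system is a learner whose data and randomness are independent of the stage's own. Hence all returned intervals $I_t$ are valid, except with negligible probability.

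We next find a stage that satisfies (\ref{eq:cover}). Consider the stage with accuracy $\epsilon$ and set $r:=J\epsilon/b$, so that
\begin{align*}
8J\le r\le C\Lambda^{5/2}\sqrt{k+R}.
\end{align*}
For $f\in\mathcal F$ we have $\nu(f)\le4J\nu_0(f)+8J$. The last inequality in (\ref{eq:Uprop}) then gives
\begin{align*}
\mu'(f)\le U(r)\Big(2+\frac{4b}\epsilon\,\nu_0(f)\Big).
\end{align*}
Thus (\ref{eq:cover}) holds if $U(r)\le\epsilon/32$. By (\ref{eq:Uprop}) and (\ref{eq:R}),
\begin{align*}
U(r)\le C\Lambda^{5/2}\big(U(\sqrt k)+U(\sqrt R)\big)\le C\Lambda^{5/2}U(\sqrt k)+\frac{C\Lambda^3}{\epsilon n'}.
\end{align*}
So (\ref{eq:cover}) holds whenever $\epsilon\ge\bar\epsilon:=C_4\Lambda^3(1/\sqrt{n'}+U(\sqrt k))$, for a large constant $C_4\ge C_3$.

If $\bar\epsilon\le1/2$, some stage has $\epsilon_i\in[\bar\epsilon,2\bar\epsilon]$. By Lemma \ref{lem:predictor} it expires with negligible probability, and otherwise all intervals have length at most $12\bar\epsilon$. If $\bar\epsilon>1/2$, this bound on the length is automatic. For large $A$ the total probability of the exceptional events is at most $\delta/2$. This proves (\ref{eq:interval}).

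It remains to choose $a_t$. If $n'\ge n/2$, any point of $I_t\cap[0,1]$ satisfies (\ref{eq:upper}). Otherwise at least $n/4$ source samples are still unused. We run an independent second copy of the construction on them, with $\mu$ in the role of the target and with no source sample. Let $\tilde a_t$ be the midpoint of its interval. By (\ref{eq:interval}) and (\ref{eq:Uprop}), with probability at least $1-\delta/2$ we have, for all $t$,
\begin{align*}
|\tilde a_t-\mu(q_t)|\le C\Lambda^3\Big(\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt k}n\Big\}\Big)\le C\Lambda^3\Big(\frac1{\sqrt n}+U(\sqrt k)\Big).
\end{align*}
Let $a_t$ be the point of $I_t\cap[0,1]$ nearest to $\tilde a_t$. (On the exceptional event that this set is empty, replace $I_t$ by $[0,1]$.) Since the set is an interval containing $\mu'(q_t)$,
\begin{align*}
|a_t-\mu'(q_t)|\le\min\big\{|I_t|,\ |\tilde a_t-\mu(q_t)|+d_{\mathcal Q}(\mu,\mu')\big\}.
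\end{align*}
This gives (\ref{eq:upper}). Finally, the functions $g$ and $g_j$ need to be stored only at the training samples, and each stage makes at most $k+2R$ passes. The claim on the number of operations follows. \qed

\section{Proof of Theorem \ref{thm:lower}}
It suffices to bound the minimax error below by a constant times each of the three terms in (\ref{eq:rho}).

\subsection{The first two terms}
Suppose that two instances differ only in that $m$ of the samples have law $\Ber(1/2)$ in one and $\Ber(1/2+\Delta)$ in the other, where $\Delta\le1/(4\sqrt m)$. The KL divergence of the second sample law from the first is at most $4m\Delta^2\le1/4$, so their total variation distance is at most $1/2$. If the target means differ by $\Delta$, Le Cam's two-point argument gives an expected error of at least $\Delta/4$ for the query $q(z)=z$ on one of the instances.

Channels that ignore their input produce such instances with $m=n$ and $\Delta=1/(4\sqrt n)$. For the second term, let $V>0$ be the total variation distance and choose an event $B$ with $\mu'(B)-\mu(B)=V$. For $0\le\lambda\le1/2$, the channel
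\begin{align*}
z\mapsto\Ber\big(1/2+\lambda(\one_B(z)-\mu(B))\big)
\end{align*}
maps $\mu$ to $\Ber(1/2)$ and $\mu'$ to $\Ber(1/2+\lambda V)$. Comparing with $\lambda=0$, we may take $m=n'$ and $\Delta=\min\{V/2,1/(4\sqrt{n'})\}$.

\subsection{The uncovered mass}
We place an interactive fingerprinting attack inside a poorly covered event. The attack, including its one-time pads, follows \cite{hu,su}. We use the fingerprinting lemma of \cite{bsu}. If $p$ is uniform on $[-1,1]$ and $x_1,\ldots,x_m\in\{-1,1\}$ are conditionally IID with mean $p$, then every real function $F$ of $(x_1,\ldots,x_m)$ satisfies
\begin{align}
\mathbb E\Big\{(F-p)\sum_{i=1}^m(x_i-p)+(F-p)^2\Big\}\ge\frac13.
\label{eq:fp}
\end{align}
To see this, let $\bar F(p)=\E{F\mid p}$. Given $p$, the first term has mean $(1-p^2)\bar F'(p)$. Integration by parts shows that its overall mean is $\E{2pF}$. The left-hand side of (\ref{eq:fp}) therefore equals $\E{F^2+p^2}\ge1/3$.

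\emph{The channel.} Fix $f:\mathcal Z\to[0,1]$ with $\nu(f)\le\sqrt k/200$ and $u:=\mu'(f)>0$. Let $N=1000n$ and draw independent uniform keys $\omega_1,\ldots,\omega_N\in\{-1,1\}^k$. With probability $f(z)$, the channel maps $z$ to $(i,\omega_i)$ for a uniform index $i\le N$. Otherwise it outputs a symbol $\bot$. Every choice of keys gives a pair in $\mathcal G(\mu,\mu')$, so it suffices to bound the error averaged over the keys. The learner knows the keys. Let $\mathcal I$ be the set of indices that occur in either training sample. Then $|\mathcal I|\le n$ and $\E{|\mathcal I|}\le\nu(f)\le\sqrt k/200$.

\emph{The learner.} Each index has a score, initially zero. An index is active until its score first exceeds $20\sqrt k$. Let $A_t$ be the active set at the start of round $t$. The learner draws $p_t$ uniformly from $[-1,1]$ and conditionally IID signs $x_{t,1},\ldots,x_{t,N}$ with mean $p_t$. It submits the query
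\begin{align*}
q_t(\bot)=\tfrac12,\qquad q_t(i,y)=\tfrac12+\tfrac12\one_{\{i\in A_t\}}\,x_{t,i}\,\omega_{i,t}\,y_t\qquad(y\in\{-1,1\}^k).
\end{align*}
Its target mean is $(1+u\bar x_t)/2$, where $\bar x_t=N^{-1}\sum_{i\in A_t}x_{t,i}$. Let $F_t$ be $(2a_t-1)/u$ clipped to $[-1,1]$, so that $|F_t-\bar x_t|\le2\,\err/u$. The learner adds $(F_t-p_t)(x_{t,i}-p_t)$ to the score of each $i\in A_t$.

\emph{Analysis.} Condition on the training samples, on the randomness of the mechanism, and on the variables $p$, the signs and the key bits of all earlier rounds. For $i\notin\mathcal I$ the bit $\omega_{i,t}$ is still uniform. Hence the products $x_{t,i}\omega_{i,t}$ with $i\notin\mathcal I$ are jointly independent of $(p_t,x_{t,1},\ldots,x_{t,N})$. Condition on these products too. Then $F_t$ is a function of the signs $x_{t,i}$ with $i\in\mathcal I\cap A_t$. This has two consequences.

First, the score of an index outside $\mathcal I$ is a martingale whose increments have second moment at most $4$. By Kolmogorov's inequality it ever exceeds $20\sqrt k$ with probability at most $1/100$. The expected fraction of inactive indices is thus at most $1/100+n/N$ in every round. It follows that
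\begin{align*}
\E{(\bar x_t-p_t)^2}\le\frac1N+\frac13\Big(\frac1{100}+\frac nN\Big)\le0.01.
\end{align*}
Since $(F_t-p_t)^2\le4|F_t-\bar x_t|+2(\bar x_t-p_t)^2$, we obtain
\begin{align*}
\E{(F_t-p_t)^2}\le\frac{8\,\E{\err}}u+0.02.
\end{align*}

Second, (\ref{eq:fp}) applies in every round to the signs indexed by $\mathcal I\cap A_t$. No score ever exceeds $20\sqrt k+4\le24\sqrt k$. Summing over the rounds gives
\begin{align*}
k\Big(\frac13-0.02-\frac{8\,\E{\err}}u\Big)\le24\sqrt k\,\E{|\mathcal I|}\le0.12\,k.
\end{align*}
Hence $\E{\err}\ge u/50$. Taking the supremum over $f$ and using (\ref{eq:Uprop}), the minimax error is at least $U(\sqrt k/200)/50\ge10^{-4}U(\sqrt k)$. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{coro:balls}]
Both classes are closed under data processing, so it suffices to evaluate the supremum of each term of $\rho$. Put $r=\sqrt k$.

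For the KL ball, Pinsker's inequality bounds the total variation distance by $\sqrt{D/2}$. The pair $\Ber(1/2)$, $\Ber(1/2+\sqrt D/4)$ lies in the ball and attains this order. For $f:\mathcal Z\to[0,1]$ we have
\begin{align*}
\big(\sqrt{\mu'(f)}-\sqrt{\mu(f)}\big)^2\le\int\big(\sqrt{d\mu'}-\sqrt{d\mu}\big)^2\le D.
\end{align*}
Hence $\mu'(f)\le2\mu(f)+2D$, and so $n\mu'(f)\le2\nu(f)+2nD$. Together with (\ref{eq:Uprop}) this gives $U(r)\le2r/n+2\min\{D,r/n'\}$. Conversely, $U(r)\ge\min\{1,r/n\}$ for every pair. The pair $\mu=\Ber(0)$, $\mu'=\Ber(1-e^{-D})$ has $D(\mu||\mu')=D$, and multiples of $\one_{\{1\}}$ show that $U(r)\ge\min\{1-e^{-D},r/n'\}$. Since $1-e^{-D}\ge D/2$, (\ref{eq:KL}) follows.

The $\chi^2$ ball contains the pair $\Ber(1/2)$, $\Ber(1)$. So the supremum of the first two terms of $\rho$ is of order $\min\{1,1/\sqrt{n'}\}$. By the Cauchy-Schwarz inequality, $\mu'(f)^2\le(1+\chi)\mu(f)\le2\chi\mu(f)$. Therefore $U(r)\le3u$, where
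\begin{align*}
u:=\frac12\min\Big\{1,\frac r{n'},\sqrt{\frac{\chi r}{n-n'}}\Big\}.
\end{align*}
For the converse take $\mu'=\Ber(u)$ and $\mu=\Ber(v)$ with $v=\min\{u,2u^2/\chi\}$. Then $\chi^2(\mu'||\mu)=(u-v)^2/(v(1-v))\le\chi$ and $\nu(\{1\})\le r$. Hence $U(r)\ge u$, which proves (\ref{eq:chi}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:gd}]
The first claim is (\ref{eq:upper}) for the last query. On the same event, each of the $2d$ mean coefficients of a gradient is estimated within $CK\err/\sqrt d$. Thus $\|G(t)-\nabla L_{\mu'}(W(t-1))\|_2\le K\epsilon_*$ for all $t$. By smoothness,
\begin{align*}
L_{\mu'}(W(t))\le L_{\mu'}(W(t-1))-\frac{\|\nabla L_{\mu'}(W(t-1))\|_2^2}{2H}+\frac{\|G(t)-\nabla L_{\mu'}(W(t-1))\|_2^2}{2H}.
\end{align*}
Summing over $t$ and using $0\le L_{\mu'}\le1$ gives the second claim.
\end{proof}

\end{document}
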